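\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{float,algorithm,algpseudocode}
\usepackage{hyperref}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf A Short Proof of the $d^{1/4}$ Bound for Second-Order Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian Monte Carlo (HMC) is usually implemented with the leapfrog integrator. Mangoubi and Vishnoi proved that the resulting unadjusted chain samples a strongly log-concave distribution on $\R^d$ with about $d^{1/4}$ gradient evaluations, provided that the Hessian satisfies an infinity-norm Lipschitz condition. We give a short, self-contained proof of their theorem. The leapfrog positions solve the trapezoidal discretization of the integral equation for the exact trajectory, and one application of the polarization identity to this equation yields both the contraction and the discretization error. No separate contraction theorem, error estimate for the momentum, or Gr\"onwall argument is needed. The proof treats warm and cold starts together and does not use the extra tail assumption that the original proof requires for a cold start. It also lowers the dependence on the condition number to $\kappa^{3/2}$.
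\end{abstract}

\tableofcontents

\section{Introduction}

Many computations in statistics and physics require samples from a density $\pi\propto e^{-U}$ on $\R^d$, where $U$ is known through its gradient. Hamiltonian Monte Carlo \cite{duane,neal} produces them by repeatedly giving a particle a Gaussian momentum and following its motion in the potential $U$. The motion is computed numerically, most often by the leapfrog method, and the step size of that method determines the cost of the algorithm.

Scaling arguments going back to Creutz \cite{creutz} predict a cost of order $d^{1/4}$. Mangoubi and Smith \cite{MS} proved such a bound for separable strongly convex potentials. Mangoubi and Vishnoi \cite{MV} then replaced separability by a Lipschitz condition on the Hessian in a suitable infinity norm. Their theorem is the subject of this paper.

The proof in \cite{MV} imports a contraction theorem for exact HMC from \cite{MS}. It confines all exact trajectories to a good set, bounds the one-step errors in position and momentum there, and transfers the result to the algorithm through an auxiliary integrator. The confinement uses a net of times for a warm start. For a cold start it uses Lyapunov functions and an additional assumption.

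\paragraph{Our contributions.}
We prove the theorem, for both kinds of start, from three short lemmas (Theorem \ref{thm:main}). The main one, Lemma \ref{lem:stability}, is an inequality for a perturbed linear recursion. It lets us compare a leapfrog trajectory directly with an exact trajectory that starts at a \emph{different} point, so that contraction and accuracy become a single estimate. Beyond calculus and the standard inequalities, we use only the fact that Hamiltonian flow preserves the Gibbs measure. The resulting bound is also stronger than that of \cite{MV}, as explained in Section \ref{sec:results}.

\paragraph{Related work.}
{\em Contraction.} Exact trajectories with the same initial momentum approach each other when $U$ is strongly convex \cite{MS}. Chen and Vempala \cite{CV} obtained the optimal rate $1/\kappa$ by using co-coercivity of $\nabla U$. Contraction of numerical trajectories is studied in \cite{BEZ,BS,BM,GLMM}. Our use of the matrix inequality $A^2\preceq A$ is the co-coercivity idea of \cite{CV}.

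{\em Discretization error.} The simplest approach we know to bounds of this kind combines two theorems. One says that the numerical chain contracts. The other says that numerical and exact trajectories from the \emph{same} point stay close, and it is applied at a point drawn from $\pi$. The two are joined by a triangle inequality \cite[Remark 6.3]{MST}. This is the method of Bou-Rabee and Schuh \cite{BS} and Durmus and Eberle \cite{DE}; see also \cite{BM} and the recent work of Chen, Cheng, Niles-Weed and Weare \cite[Section 2.2]{CCNW}. These are the closest predecessors of our argument, and we take from them the idea of measuring the error only along a stationary exact chain. That idea is what makes a warm start unnecessary. We have not seen the method carried out under the hypothesis of \cite{MV}. Doing so would require both theorems, the second of which is usually proved by propagating local errors in phase space. Our simplification is to replace both, with their proofs, by Lemmas \ref{lem:stability} and \ref{lem:trajectory}.

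{\em Other ingredients.} The connection between leapfrog and the trapezoidal rule is classical and underlies the error bounds of \cite{BS}. The summed form \eqref{eq:discrete} of the iterates appears, for example, in \cite{CDWY}, and the integral form of Hamilton's equations is the starting point of \cite{LSV}. Our moment bound, Lemma \ref{lem:moments}, is known; we reproduce the integration by parts of Chen, Gatmiry and Jiang \cite[Lemma 9]{CGJ}.

{\em Stronger notions of convergence.} Bounds in KL and R\'enyi divergence are proved in \cite{BMW}. Zhang, Altschuler and Chewi \cite{ZAC} show, under third-derivative bounds, that non-Metropolized HMC produces a warm start for the Metropolized algorithm in $\tilde O(d^{1/4})$ iterations. We do not address these guarantees.

\paragraph{Organization of the rest of the paper.}
Sections \ref{sec:algorithm} and \ref{sec:regularity} describe the algorithm and the hypotheses. Section \ref{sec:results} states the theorem and Section \ref{sec:overview} outlines the argument. The complete proof occupies Sections \ref{sec:prelim}--\ref{sec:chains}, and Section \ref{sec:conclusion} concludes.

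\section{Hamilton's equations and the unadjusted algorithm}\label{sec:algorithm}

We write $|\cdot|$ for the Euclidean norm, and $\|W\|_k=(\E|W|^k)^{1/k}$ for a random scalar or vector $W$.

\paragraph{Hamiltonian dynamics.}
Let $(q_t(y,\mathbf p),p_t(y,\mathbf p))$ be the solution of
\[
\dot q_t=p_t,\qquad \dot p_t=-\nabla U(q_t),\qquad (q_0,p_0)=(y,\mathbf p).
\]
This flow conserves volume and the energy $U(q)+\frac12|p|^2$. It therefore preserves the Gibbs measure $\Pi=\pi\otimes N(0,I_d)$.

\paragraph{Unadjusted HMC.}
Algorithm \ref{alg} is the algorithm of \cite{MV} with step size $\eta=T/N$. It evaluates the gradient $\mathcal IN+1$ times.

\begin{algorithm}[H]
\caption{Unadjusted HMC}\label{alg}
\textbf{input:} a point $X_0$, a time $T>0$, integers $N,\mathcal I\ge1$; put $\eta=T/N$\\
\textbf{output:} $X_{\mathcal I}$
\begin{algorithmic}[1]
\For{$i=0,\dots,\mathcal I-1$}
\State Draw a fresh $\mathbf p_i\sim N(0,I_d)$ and set $(x_0,v_0)=(X_i,\mathbf p_i)$
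\For{$j=0,\dots,N-1$}
\State $x_{j+1}=x_j+\eta v_j-\frac{\eta^2}{2}\nabla U(x_j)$
\State $v_{j+1}=v_j-\frac{\eta}{2}\bigl(\nabla U(x_j)+\nabla U(x_{j+1})\bigr)$
\EndFor
\State $X_{i+1}=x_N$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Initialization.} Let $x^\star$ be the minimizer of $U$.

\begin{definition}\label{def:start}
The start is \emph{$(\omega,\hat\delta)$-warm} if some $\tilde Y_0\sim\pi$ satisfies $|X_0-\tilde Y_0|\le\omega$ with probability at least $1-\hat\delta$. It is \emph{cold} if $|X_0-x^\star|\le\omega$; in that case we put $\tilde Y_0=x^\star$ and $\hat\delta=0$.
\end{definition}

The cold start of \cite{MV} is the case $\omega=0$. In either case, the momenta drawn by the algorithm are independent of $(X_0,\tilde Y_0)$.

\section{Regularity conditions}\label{sec:regularity}

Throughout, $U$ is $C^2$ and its Hessian satisfies $mI\preceq H_x\preceq MI$ for all $x$, where $m>0$. We put $\kappa=M/m$. For unit vectors $\mathsf u=\{u_1,\dots,u_r\}$, let $|v|_{\mathsf u}=\max_i|u_i^\top v|$. The following is Assumption 1 of \cite{MV}, with the matrix seminorm written out.

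\begin{assumption}[\bf Infinity-norm Lipschitz condition]\label{ass}
There are unit vectors $u_1,\dots,u_r$ and a constant $L_\infty$ such that
\[
|(H_y-H_x)v|\le L_\infty\sqrt r\,|y-x|_{\mathsf u}\,|v|_{\mathsf u}\qquad\text{for all }x,y,v\in\R^d .
\]
\end{assumption}

Since $|v|_{\mathsf u}\le|v|$, the Hessian is in particular Lipschitz. The benefit of the condition is that a standard Gaussian vector $p$ has $|p|_{\mathsf u}^2$ of order $\log r$, whereas $|p|^2$ is of order $d$.

\section{Theoretical results}\label{sec:results}

\begin{theorem}[\bf Bounds from a warm or cold start]\label{thm:main}
Let $U$ be as in Section \ref{sec:regularity} and satisfy Assumption \ref{ass}. Let $X_0$ be a warm or cold start, and let $\epsilon>0$ and $0<\delta<1$. Put
\[
k=\Bigl\lceil\log\frac r\delta\Bigr\rceil,\qquad
B=\sqrt{d+k}+\frac{L_\infty}{M^{3/2}}\sqrt r\,k,\qquad
\Lambda=\log\Bigl(2+\frac{6\omega}{\epsilon}+\frac{12\kappa\sqrt{d+k}}{\sqrt M\epsilon}\Bigr),
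\]
and run Algorithm \ref{alg} with
\[
T=\frac1{\sqrt M},\qquad N=\biggl\lceil\Bigl(\frac{18\kappa B}{\sqrt M\epsilon}\Bigr)^{1/2}\biggr\rceil,\qquad \mathcal I=\lceil4\kappa\Lambda\rceil .
\]
Then there is a random variable $Y\sim\pi$, independent of $(X_0,\tilde Y_0)$, such that
\[
\mathbb P\bigl(|X_{\mathcal I}-Y|<\epsilon\bigr)\ge1-\delta-\hat\delta .
\]
The number of gradient evaluations is $O\bigl(\kappa\Lambda+\kappa^{3/2}\Lambda\,B^{1/2}(\sqrt M\epsilon)^{-1/2}\bigr)$.
\end{theorem}

For $M=1$ and $\epsilon,\delta\le\frac12$, the number of gradient evaluations is
\begin{equation}\label{eq:count}
\tilde O\Bigl(\kappa^{3/2}\bigl(d^{1/4}+r^{1/4}\sqrt{L_\infty}\bigr)\,\epsilon^{-1/2}\log^{1/2}\tfrac1\delta\Bigr),
\end{equation}
where $\tilde O$ hides logarithms of $d,r,\kappa,2+\omega,1/\epsilon$ and $\log(1/\delta)$. If $m,M,\omega$ are constants, $r=\tilde O(d)$ and $L_\infty=\Omega(1)$, we recover the bound $\tilde O(d^{1/4}\epsilon^{-1/2}\sqrt{L_\infty}\log^{1/2}\frac1\delta)$ of \cite[Theorem 4.1]{MV}. The formal versions of that theorem also follow. The table lists the coefficient of each term, omitting the common factor $\epsilon^{-1/2}\log^{1/2}\frac1\delta$.

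\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
 & $d^{1/4}$ & $r^{1/4}\sqrt{L_\infty}$\\ \hline
Warm start \cite[Theorem 11.2]{MV} & $\kappa^{2.75}$ & $\kappa^{2.25}(1+\sqrt\omega)$\\
Cold start \cite[Theorem 10.7]{MV} & $\kappa^{3.5}$ & $\kappa^{4.25}+b\,\kappa^{3.25}$\\
Either start, Theorem \ref{thm:main} & $\kappa^{1.5}$ & $\kappa^{1.5}$
\end{tabular}
\end{center}

Here $b$ is the constant in the Gaussian tail condition \cite[Assumption 2]{MV}, which we do not assume. The warm-start bound of \cite{MV} has a further term $\kappa^{2.25}\sqrt\omega$.

\begin{remark}
\normalfont The counts in \cite{MV} are computed after setting $M=1$ (Remark 5.1 and Lemma 10.6 there), and the table uses this normalization. Theorem \ref{thm:main} covers every $M$. For $M\ge1$ it implies the formulas of \cite{MV} as printed; for $M<1$ it retains the powers of $M$ that come from changing units. The failure probability $\delta+\hat\delta$ is that of \cite[Theorem 11.2]{MV}. The informal statement there uses one letter for both terms.
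\end{remark}

\paragraph{Application to logistic regression.}
With unit data vectors $u_i$ and a standard normal prior, the potential has the form $U(x)=\frac12|x|^2+\sum_{i=1}^r f_i(u_i^\top x)$, where $0\le f_i''\le1$ and $|f_i'''|\le1$. Let $\lambda$ be the largest eigenvalue of the Gram matrix $(u_i^\top u_j)$. We have $(H_y-H_x)v=\sum_i a_iu_i$ with $|a_i|\le|y-x|_{\mathsf u}|v|_{\mathsf u}$, so Assumption \ref{ass} holds with $L_\infty=\sqrt\lambda$. We may take $m=1$ and $M=1+\lambda$, and taking the trace gives $r\le\lambda d$. Hence $\tilde O(d^{1/4}\epsilon^{-1/2}\log^{1/2}\frac1\delta)$ gradient evaluations suffice whenever $\lambda=O(1)$. This includes the incoherent data considered in \cite{MV}, because $\lambda\le\max_i\sum_j|u_i^\top u_j|$.

\section{Technical overview}\label{sec:overview}

\paragraph{Step 1: Eliminating the momentum.}
An exact trajectory satisfies
\[
q_t=y+t\mathbf p-\int_0^t(t-s)\nabla U(q_s)\,ds .
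\]
The leapfrog positions satisfy the same equation with the integral replaced by the trapezoidal rule. If the two trajectories share $\mathbf p$, their difference solves a linear recursion with a forcing term. That term is a quadrature error along the exact trajectory alone.

\paragraph{Step 2: One inequality for contraction and error.}
The recursion resembles a gradient step in which the gradients are evaluated at displaced points. The polarization identity produces a nonnegative quantity $S$ that pays for both the displacement and the length of the step. What remains is the contraction and the forcing term.

\paragraph{Step 3: Averaging over a stationary chain.}
We start the exact chain from $\pi$, regardless of where the algorithm starts. The quadrature error is bounded by a time integral of a fixed function of $(q_s,p_s)$, and this pair has law $\Pi$ at every time. Minkowski's inequality then bounds the moments of the error, with no need to control a supremum over time.

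\section{Preliminaries}\label{sec:prelim}

\subsection{Normalization}
Replace $U(x)$ by $U(x/\sqrt M)$, and multiply all positions, as well as $T,\eta,\epsilon$ and $\omega$, by $\sqrt M$. This maps runs of Algorithm \ref{alg} to runs of Algorithm \ref{alg} with the same momenta. It replaces $(m,M,L_\infty)$ by $(1/\kappa,1,L_\infty/M^{3/2})$ and leaves $B,\Lambda,N,\mathcal I$ unchanged. From now on we therefore assume
\[
M=T=1,\qquad m=1/\kappa,\qquad \eta=1/N .
\]

\subsection{The trapezoidal rule}
If $f:[a,b]\to\R^d$ has a Lipschitz derivative, two integrations by parts give
\begin{equation}\label{eq:trap}
\Bigl|\frac{b-a}{2}\bigl(f(a)+f(b)\bigr)-\int_a^bf\Bigr|
=\Bigl|\int_a^b\frac{(s-a)(b-s)}{2}f''(s)\,ds\Bigr|
\le\frac{(b-a)^2}{8}\int_a^b|f''| .
\end{equation}

\subsection{Moments under the Gibbs measure}
The discretization error will be measured by
\[
\Phi(q,p)=2|p|+|\nabla U(q)|+L_\infty\sqrt r\,|p|_{\mathsf u}^2 .
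\]

\begin{lemma}\label{lem:moments}
If $(q,p)\sim\Pi$, then $\|\nabla U(q)\|_k\le\sqrt{d+k}$ and $\|\Phi(q,p)\|_k\le3B$.
\end{lemma}

\begin{proof}
Let $V$ be any strongly convex $C^2$ function on $\R^n$ with $\nabla^2V\preceq I$, and let $G=\nabla V$. Integrate by parts under the law proportional to $e^{-V}$. There is no boundary term, because $G$ grows at most linearly and $e^{-V}$ has Gaussian tails. For each integer $j\ge1$ we get
\[
\E|G|^{2j}=\E\operatorname{div}\bigl(|G|^{2j-2}G\bigr)\le(n+2j-2)\,\E|G|^{2j-2}.
\]
Thus $\E|G|^{2k}\le n(n+2)\cdots(n+2k-2)\le(n+k-1)^k$ by the AM--GM inequality.

The choices $V=U$ and $V=\frac12|\cdot|^2$ on $\R^d$ bound $\|\nabla U(q)\|_k$ and $\|p\|_k$ by $\sqrt{d+k}$. The choice $V(s)=s^2/2$ on $\R$ gives
\[
\E|p|_{\mathsf u}^{2k}\le\sum_{i=1}^r\E(u_i^\top p)^{2k}\le rk^k\le(3k)^k,
\]
since $k\ge\log r$. Adding the three terms of $\Phi$ finishes the proof.
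\end{proof}

\section{Leapfrog integrator error bounds}\label{sec:leapfrog}

Let $t_n=n\eta$. For $0\le n\le N$ and $0\le j<N$, define
\[
w_{n0}=\tfrac12\eta\,t_n,\qquad w_{nj}=\eta\max(t_n-t_j,0)\quad(j\ge1),\qquad w_j=w_{Nj}.
\]
Then $\sum_jw_{nj}\,g(t_j)$ is the trapezoidal rule with mesh $\eta$ for $\int_0^{t_n}(t_n-s)g(s)\,ds$. Moreover,
\[
0\le w_{nj}\le w_j\qquad\text{and}\qquad\sum_jw_j=\int_0^1(1-s)\,ds=\tfrac12 .
\]

\begin{lemma}\label{lem:stability}
Let $A_j$ be symmetric matrices with $mI\preceq A_j\preceq I$. Suppose that
\begin{equation}\label{eq:recursion}
z_n=z_0-\sum_jw_{nj}A_jz_j+e_n,\qquad |e_n|\le E\qquad(0\le n\le N).
\end{equation}
Then $|z_N|\le(1-\frac m4)|z_0|+2E$.
\end{lemma}

\begin{proof}
Put $h_n=\sum_jw_{nj}A_jz_j$ and $S=\sum_jw_j\ip{z_j}{A_jz_j}$. By Cauchy--Schwarz and $A_j^2\preceq A_j$,
\begin{equation}\label{eq:displacement}
|h_n|^2\le\tfrac12\sum_jw_j|A_jz_j|^2\le\tfrac12S,
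\qquad\text{and so}\qquad
|z_n-z_0|^2=|e_n-h_n|^2\le S+2E^2 .
\end{equation}
The polarization identity for $A_j$ now gives
\begin{align*}
2\ip{z_0}{A_jz_j}&=\ip{z_0}{A_jz_0}+\ip{z_j}{A_jz_j}-\ip{z_j-z_0}{A_j(z_j-z_0)}\\
&\ge m|z_0|^2+\ip{z_j}{A_jz_j}-(S+2E^2).
\end{align*}
Multiplying by $w_j$ and summing, we obtain $2\ip{z_0}{h_N}\ge\frac m2|z_0|^2+\frac12S-E^2$. Since $|h_N|^2\le\frac12S$ by \eqref{eq:displacement}, the terms in $S$ cancel:
\[
|z_N-e_N|^2=|z_0|^2-2\ip{z_0}{h_N}+|h_N|^2\le\bigl(1-\tfrac m2\bigr)|z_0|^2+E^2 .
\]
Take square roots, and use $\sqrt{1-m/2}\le1-m/4$ and $|e_N|\le E$.
\end{proof}

\begin{lemma}\label{lem:trajectory}
Let $x_0,\dots,x_N$ be the leapfrog positions started from $(x,\mathbf p)$, and let $(q_s,p_s)$ be the exact trajectory started from $(y,\mathbf p)$. Then
\[
|x_N-q_1|\le\Bigl(1-\frac m4\Bigr)|x-y|+\frac{\eta^2}{4}\int_0^1\Phi(q_s,p_s)\,ds .
\]
\end{lemma}

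\begin{proof}
The leapfrog updates give
\[
x_{n+1}-x_n=\eta\mathbf p-\eta^2\Bigl(\tfrac12\nabla U(x_0)+\sum_{j=1}^n\nabla U(x_j)\Bigr).
\]
Summing these increments, and integrating Hamilton's equations twice, we find
\begin{align}
x_n&=x+t_n\mathbf p-\sum_jw_{nj}\nabla U(x_j),\label{eq:discrete}\\
q_{t_n}&=y+t_n\mathbf p-\int_0^{t_n}(t_n-s)g(s)\,ds,\qquad g(s):=\nabla U(q_s).\label{eq:exact}
\end{align}
Let $z_n=x_n-q_{t_n}$. Then $\nabla U(x_j)-g(t_j)=A_jz_j$, where $A_j$ is the average of the Hessian over the segment from $q_{t_j}$ to $x_j$. Subtracting \eqref{eq:exact} from \eqref{eq:discrete} gives the recursion in \eqref{eq:recursion}, with
\[
e_n=\int_0^{t_n}(t_n-s)g(s)\,ds-\sum_jw_{nj}\,g(t_j).
\]

It remains to bound this quadrature error. The derivative $g'(s)=H_{q_s}p_s$ is Lipschitz on $[0,1]$ and satisfies $|g'(s)|\le|p_s|$. By Assumption \ref{ass},
\[
|g'(t)-g'(s)|\le|(H_{q_t}-H_{q_s})p_s|+|H_{q_t}(p_t-p_s)|
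\le L_\infty\sqrt r\,|q_t-q_s|_{\mathsf u}|p_s|_{\mathsf u}+|p_t-p_s| .
\]
Dividing by $|t-s|$ and letting $t\to s$, we get, for almost every $s$,
\begin{equation}\label{eq:second}
|g''(s)|\le L_\infty\sqrt r\,|p_s|_{\mathsf u}^2+|\nabla U(q_s)| .
\end{equation}
The integrand $f(s)=(t_n-s)g(s)$ therefore satisfies $|f''|\le|g''|+2|g'|\le\Phi(q_s,p_s)$ almost everywhere on $[0,t_n]$. Applying \eqref{eq:trap} on each interval of the mesh shows that
\[
|e_n|\le E:=\frac{\eta^2}{8}\int_0^1\Phi(q_s,p_s)\,ds .
\]
Lemma \ref{lem:stability} completes the proof.
\end{proof}

\section{Analysis of the coupled chains}\label{sec:chains}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Draw $Y_0\sim\pi$ independently of $X_0$, $\tilde Y_0$ and the momenta. Define $Y_{i+1}=q_1(Y_i,\mathbf p_i)$, using the momenta of the algorithm. Since the flow preserves $\Pi$, induction on $i$ shows that $(q_s(Y_i,\mathbf p_i),p_s(Y_i,\mathbf p_i))\sim\Pi$ for every $i$ and $s$. In particular, $Y:=Y_{\mathcal I}$ has law $\pi$. It is a function of $Y_0$ and the momenta, so it is independent of $(X_0,\tilde Y_0)$.

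Let $\mathcal E$ be the event $|X_0-\tilde Y_0|\le\omega$, and put $D_i=\|\mathbf 1_{\mathcal E}(X_i-Y_i)\|_k$. Strong convexity gives $|x-x^\star|\le\kappa|\nabla U(x)|$. So for either kind of start, Lemma \ref{lem:moments} yields
\[
D_0\le\omega+\|\tilde Y_0-x^\star\|_k+\|Y_0-x^\star\|_k\le\omega+2\kappa\sqrt{d+k}.
\]
Apply Lemma \ref{lem:trajectory} with $(x,y,\mathbf p)=(X_i,Y_i,\mathbf p_i)$. Minkowski's integral inequality and Lemma \ref{lem:moments} give
\[
D_{i+1}\le\Bigl(1-\frac1{4\kappa}\Bigr)D_i+\frac{3B}{4N^2}.
\]
Summing the geometric series and inserting the values of $\mathcal I$ and $N$, we obtain
\[
D_{\mathcal I}\le e^{-\mathcal I/(4\kappa)}D_0+\frac{3\kappa B}{N^2}\le\frac\epsilon6+\frac\epsilon6=\frac\epsilon3 .
\]
Finally, by Markov's inequality and $k\ge\log(1/\delta)$,
\[
\mathbb P\bigl(|X_{\mathcal I}-Y|\ge\epsilon\bigr)\le\mathbb P(\mathcal E^c)+(D_{\mathcal I}/\epsilon)^k\le\hat\delta+3^{-k}\le\hat\delta+\delta .
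\]
The algorithm makes $\mathcal IN+1$ gradient evaluations, which is the stated count.
\end{proof}

\section{Conclusions and future directions}\label{sec:conclusion}

The theorem of Mangoubi and Vishnoi follows from the error formula for the trapezoidal rule, one Euclidean inequality, and a moment bound at stationarity. Assumption \ref{ass} enters only through the estimate \eqref{eq:second} along exact trajectories and the Lipschitz continuity of $g'$. Any other smoothness condition that gives this continuity and controls the stationary moments of $g''$ can be used in its place.

We do not claim that the factor $\kappa^{3/2}$ in \eqref{eq:count} is optimal. Partial momentum refreshment improves the dependence on $\kappa$ for Gaussian targets \cite{GLMM}. Lemma \ref{lem:stability} relies on the two trajectories having the same initial momentum, and it would be useful to find an equally short inequality without this restriction.

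\begin{thebibliography}{99}
\bibitem{BEZ} N. Bou-Rabee, A. Eberle and R. Zimmer. Coupling and convergence for Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.} 30(3):1209--1250, 2020.
\bibitem{BM} N. Bou-Rabee and M. Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. arXiv:2211.11003.
\bibitem{BMW} N. Bou-Rabee, S. Mitra and A. Wibisono. Tail-sensitive KL and R\'enyi convergence of unadjusted Hamiltonian Monte Carlo via one-shot couplings. arXiv:2601.09019.
\bibitem{BS} N. Bou-Rabee and K. Schuh. Convergence of unadjusted Hamiltonian Monte Carlo for mean-field models. arXiv:2009.08735.
\bibitem{CCNW} Y. Chen, X. Cheng, J. Niles-Weed and J. Weare. Delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin. arXiv:2607.15208.
\bibitem{CDWY} Y. Chen, R. Dwivedi, M. J. Wainwright and B. Yu. Fast mixing of Metropolized Hamiltonian Monte Carlo: benefits of multi-step gradients. \emph{J. Mach. Learn. Res.} 21, 2020.
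\bibitem{CGJ} Y. Chen, K. Gatmiry and M. Jiang. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.
\bibitem{CV} Z. Chen and S. S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. arXiv:1905.02313.
\bibitem{creutz} M. Creutz. Global Monte Carlo algorithms for many-fermion systems. \emph{Phys. Rev. D} 38:1228--1238, 1988.
\bibitem{duane} S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B} 195:216--222, 1987.
\bibitem{DE} A. Durmus and A. Eberle. Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension. arXiv:2108.00682.
\bibitem{GLMM} N. Gouraud, P. Le Bris, A. Majka and P. Monmarch\'e. HMC and underdamped Langevin united in the unadjusted convex smooth case. arXiv:2202.00977.
\bibitem{LSV} Y. T. Lee, Z. Song and S. S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.
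\bibitem{MS} O. Mangoubi and A. Smith. Rapid mixing of Hamiltonian Monte Carlo on strongly log-concave distributions. arXiv:1708.07114.
\bibitem{MV} O. Mangoubi and N. K. Vishnoi. Dimensionally tight bounds for second-order Hamiltonian Monte Carlo. \emph{Advances in Neural Information Processing Systems}, 6027--6037, 2018. Numbering refers to the full version, arXiv:1802.08898.
\bibitem{MST} J. C. Mattingly, A. M. Stuart and M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. \emph{SIAM J. Numer. Anal.} 48(2):552--577, 2010.
\bibitem{neal} R. M. Neal. MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}. Chapman \& Hall/CRC, 2011.
\bibitem{ZAC} M. S. Zhang, J. M. Altschuler and S. Chewi. Algorithmic warm starts for Hamiltonian Monte Carlo. arXiv:2603.22741.
\end{thebibliography}

\end{document}
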